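# A Short Proof of the Approximation Bounds for Column-Restricted Packing Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A packing integer program is *column-restricted* if the non-zero entries within each column of its matrix are equal. For such programs, when no matrix entry exceeds the smallest capacity, Kolliopoulos and Stein proved three lower bounds on the value attainable in polynomial time. Their proof splits the program into subproblems and applies rounding theorems for $(0,1)$ matrices to each. We give a direct proof that uses no earlier result except the polynomial-time solvability of linear programs. The variables are rounded deterministically, in one pass, so that an explicit polynomial never decreases. All three bounds come from one estimate of this polynomial. Adding a term to it gives the corresponding bounds for weighted unsplittable flow, when no demand exceeds the smallest edge capacity.

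**Keywords:** approximation algorithms, packing integer programs, unsplittable flow.

## 1 Introduction

A *packing integer program* (PIP) asks for a nonnegative integral vector $x$ with $Ax\le b$ and $c^Tx$ as large as possible, where all the data are nonnegative. When an item consumes the same amount of every resource it uses, as a demand does along a path, the program is *column-restricted*. Kolliopoulos and Stein [6] introduced this class and showed that it can be approximated about as well as programs with $(0,1)$ matrices. The purpose of this paper is to prove their theorem by a short, elementary argument.

### 1.1 Packing Integer Programs

We use the normalization of [6].

**Definition 1.1** *A PIP $\mathcal P=(A,b,c)$ has rational data $A\in[0,1]^{m\times n}$, $b\in[1,\infty)^m$ and $c\in[0,1]^n$ with $\max_j c_j=1$. Its solutions are the vectors $x\in Z_+^n$ with $Ax\le b$. Some variables may also have bounds $x_j\le d_j$, with $d_j$ a positive integer. The program is column-restricted if the non-zero entries of each column $j$ equal a single number $\rho_j\in(0,1]$, the value of the column.*

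Write $B=\min_i b_i$, let $\alpha$ be the largest number of non-zero entries in a column, and let $y_*$ be the optimum of the linear relaxation. To exclude trivial cases, we assume that $A\neq0$ and that $y_*$ is finite.

Theorem 2.4 of [6] provides in polynomial time, for any column-restricted PIP, a solution of value

$$\Omega\left(\max\left\{\frac{y_*}{m^{1/(\lfloor B\rfloor+1)}},\ \frac{y_*}{\alpha^{1/\lfloor B\rfloor}},\ y_*\left(\frac{y_*}{m\log\log m}\right)^{1/\lfloor B\rfloor}\right\}\right).\tag{1}$$

The third term has to be read as truncated at $y_*$. No solution is worth more than $y_*$, whereas for $A=\varepsilon I$ and $b=c=\mathbf 1$ the ratio $y_*/m=1/\varepsilon$ is arbitrarily large. We will write the truncation explicitly.

**Previous work on packing programs.** The earlier arguments are of two kinds.

**(i)** *Reduction to $(0,1)$ matrices.* The proof in [6] disposes of very small columns by a Chernoff bound, divides the others into $O(\log\log m)$ groups, and shares the capacity among the groups. Each group is rescaled and passed to the $(0,1)$ theorems of Raghavan and Thompson [8] and Srinivasan [9, 10]. Srinivasan's theorems rest on an extension of the Lovász Local Lemma and on the FKG inequality. Chekuri, Mydlarz and Shepherd [4] refined the reduction into a general constant-factor comparison of integrality gaps, which still needs the $(0,1)$ bound as an input. Baveja and Srinivasan obtained bounds similar to (1) independently [3] and developed them further in [2].

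**(ii)** *Rounding with alteration.* Here one samples columns at random and then deletes some to restore feasibility, as in Srinivasan [11]. Bansal, Korula, Nagarajan and Srinivasan [1] let the sizes of the entries govern the deletions and obtained the second bound in (1) for all PIPs. The work closest to ours is that of Chekuri, Quanrud and Torres [5]. For $B\ge2$ they give priority to small entries and bound the probability that row $i$ rejects column $j$ by a multiple of $A_{ij}$. This yields ratios in terms of the largest column sum of $A$, with exponent $1/(B-1)$.

**Summary of our contribution.** We prove (1) for all $B\ge1$ with a deterministic algorithm (Theorem 2.1). The factor $\log\log m$ does not appear. We claim no priority for the bounds, only for the simplified proof.

We take from [5] the ordering by size and the idea of a penalty proportional to $A_{ij}$. The rounding rule is an instance of Raghavan's method of pessimistic estimators [7]. Separating large columns from small ones is standard and occurs in [4, 6]. To reach (1) from the existing results, one would analyze separate roundings for small and large columns, argue further for the bounds involving $m$, and derandomize. Three observations replace these steps.

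- After each $\rho_j$ is padded to $\min\{1,2\rho_j\}$, one calculation covers both small and large columns and gives the exponent $1/\lfloor B\rfloor$.
- If the variables are fixed in order of increasing column value, the estimator never accepts a column that does not fit. No alteration is needed.
- The total penalty is bounded by one double sum. Summing it by columns gives the bound involving $\alpha$, and summing it by rows gives the bounds involving $m$.

### 1.2 An application of packing

In [6], packing programs are used to approximate weighted unsplittable flow when the largest demand is at most the smallest capacity. The additional requirement there is that each commodity use at most one path. In our proof this costs one more term in the polynomial.

Section 2 contains the complete proof of the packing theorem. Section 3 treats unsplittable flow, and Section 4 concludes.

## 2 Approximating a column-restricted PIP

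### 2.1 Notation and basic facts

Put $k=\lfloor B\rfloor$ and number the columns so that $\rho_1\le\dots\le\rho_n$. Column $j$ is *small* if $\rho_j\le1/2$ and *large* otherwise. Let $q$ be a positive integer, to be chosen by the algorithm, and set

$$\lambda=72q,\qquad s_j=\min\{1,2\rho_j\},\qquad t_{ij}=\lfloor b_i/s_j\rfloor .$$

If $A_{ij}\ne0$ and $t_{ij}\le n$, define

$$G_{ij}(z)=\lambda^{-t_{ij}}\prod_{l<j:\ A_{il}\ne0}\Big(1+\lambda\,\frac{s_l}{s_j}\,z_l\Big).$$

For all other pairs put $G_{ij}=0$. The condition $t_{ij}\le n$ serves only to keep the numbers short. The reader may think of $G_{ij}$ as the risk that earlier columns leave no room for column $j$ in row $i$.

**Lemma 2.1** *Suppose that the columns are all small or all large, and let $A_{ij}\neq0$.*

*(a) If $z_1,\dots,z_{j-1}\in\{0,1\}$ and $G_{ij}(z)<1$, then $\sum_{l<j}A_{il}z_l+\rho_j\le b_i$.*

*(b) If $x\ge0$ and $Ax\le b$, then $G_{ij}\big(x/(4\lambda)\big)\le A_{ij}/(6q^kb_i)$.*

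**Proof.** Write $t=t_{ij}$ and

$$L(z)=\sum_{l<j:\ A_{il}\ne0}\frac{s_l}{s_j}\,z_l .$$

By the ordering of the columns, every coefficient $s_l/s_j$ lies in $(0,1]$.

(a) We first show that $L(z)<t$. This is clear if $t>n$. Otherwise, convexity gives $\lambda^w\le1+\lambda w$ for $w\in[0,1]$, so $\lambda^{L(z)-t}\le G_{ij}(z)<1$.

If the columns are small, then

$$\sum_{l<j}A_{il}z_l=\rho_jL(z)<\rho_jt\le b_i/2,$$

and also $\rho_j\le1/2\le b_i/2$. If they are large, then every $s_l$ is 1 and $L(z)$ is an integer. Hence

$$\sum_{l<j}A_{il}z_l+\rho_j\le L(z)+1\le t\le b_i .$$

(b) We have $b_i/s_j\ge B\ge1$, and $\lfloor u\rfloor\ge u/2$ for $u\ge1$. Therefore

$$t\ge k\qquad\text{and}\qquad t\ge\frac{b_i}{2s_j}\ge\frac{b_i}{4\rho_j}.$$

Since $s_l\le2\rho_l$ and $Ax\le b$, we get $L(x)\le2b_i/s_j\le4t$. Using $1+u\le e^u$ and $24^t\ge24t$,

$$G_{ij}\Big(\frac{x}{4\lambda}\Big)\le\lambda^{-t}e^{L(x)/4}\le\Big(\frac e\lambda\Big)^t\le\frac1{(24q)^t}\le\frac1{24\,t\,q^k}\le\frac{\rho_j}{6q^kb_i}.\qquad∎$$

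### 2.2 The approximation algorithm

The algorithm, given in Figure 1, is guided by the polynomial

$$F(z)=\sum_jc_jz_j\Big(1-\sum_iG_{ij}(z)\Big).$$

Each $G_{ij}$ is multilinear, has nonnegative coefficients, and involves only $z_1,\dots,z_{j-1}$. In particular, $F$ is affine in each variable separately.

---

ALGORITHM COLUMN_SWEEP($\mathcal P$)

**Step 1.** Compute an optimal solution $x_*$ of the linear relaxation. Let $q$ be the least positive integer with $q^k\ge\min\{\alpha,m/y_*\}$.

**Step 2.** Write $x_*=\lfloor x_*\rfloor+x'+x''$, where $x'$ and $x''$ hold the fractional parts on the small and the large columns respectively. Let $x$ be the more valuable of $x'$ and $x''$. Set aside the columns of the other kind, and form $F$ from those that remain.

**Step 3.** Start with $z=x/(4\lambda)$. For each remaining column $j$, in increasing order, set $z_j=1$ if $\partial F/\partial z_j>0$ at the current point, and set $z_j=0$ otherwise.

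**Step 4.** Output the best of three vectors: $z$ extended by zeros, $\lfloor x_*\rfloor$, and the unit vector of a column of $\mathcal P$ with $c_j=1$.

Figure 1: Algorithm COLUMN_SWEEP.

---

**Lemma 2.2** *Step 3 ends with a $(0,1)$ vector $z$ such that $Az\le b$ and*

$$c^Tz\ge\frac1{4\lambda}\Big(c^Tx-\frac{y_*}6\Big).$$

**Proof.** The vector $z$ is always nonnegative, and the terms of $F$ belonging to columns after $j$ are nonincreasing in $z_j$. Thus

$$\frac{\partial F}{\partial z_j}\le c_j\Big(1-\sum_iG_{ij}(z)\Big).$$

So $z_j$ is set to 1 only if $G_{ij}(z)<1$ for every $i$. At that moment $z_1,\dots,z_{j-1}$ have their final values, and by Lemma 2.1(a) column $j$ fits together with the columns already chosen. By induction, $Az\le b$ at the end.

Because $F$ is affine in $z_j$, no move in Step 3 decreases it. The final vector therefore satisfies $c^Tz\ge F(z)\ge F(x/(4\lambda))$. By Lemma 2.1(b),

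$$F\Big(\frac x{4\lambda}\Big)\ge\frac1{4\lambda}\Big(c^Tx-\frac D{6q^k}\Big),\qquad\text{where}\quad D=\sum_{i,j}\frac{A_{ij}}{b_i}\,c_jx_j .$$

Column $j$ contributes at most $\alpha c_jx_j$ to $D$, so $D\le\alpha y_*$. Row $i$ contributes at most $(Ax)_i/b_i\le1$, so $D\le m$. By the choice of $q$ we have $D\le q^ky_*$, and the lemma follows. ∎

**Theorem 2.1** *Let $\mathcal P$ be a column-restricted PIP as in Definition 1.1, with fractional optimum $y_*$. Algorithm* COLUMN_SWEEP *runs in deterministic polynomial time and returns a solution of value at least*

$$\frac1{3456}\max\left\{\frac{y_*}{m^{1/(\lfloor B\rfloor+1)}},\ \ \frac{y_*}{\alpha^{1/\lfloor B\rfloor}},\ \ y_*\min\Big\{1,\Big(\frac{y_*}m\Big)^{1/\lfloor B\rfloor}\Big\}\right\}.$$

**Proof.** All three vectors in Step 4 are feasible: $z$ by Lemma 2.2, $\lfloor x_*\rfloor$ because it lies below $x_*$, and the unit vector because $A_{ij}\le1\le b_i$. The two $(0,1)$ vectors respect any upper bounds, since $d_j\ge1$.

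Either $\lfloor x_*\rfloor$ or $x$ has value at least $y_*/3$. In the second case Lemma 2.2 gives $c^Tz\ge y_*/(24\lambda)$. In both cases the output has value at least

$$\frac{y_*}{24\lambda}=\frac{y_*}{1728\,q}.\tag{2}$$

Now $q=\lceil\min\{\alpha,m/y_*\}^{1/k}\rceil$, so $q\le2\alpha^{1/k}$ and $q\le2\max\{1,(m/y_*)^{1/k}\}$. These give the second and third bounds.

For the first bound, if $y_*\le m^{1/(k+1)}$ then the unit vector, of value 1, suffices. Otherwise $(y_*/m)^{1/k}\ge m^{-1/(k+1)}$, and the first bound follows from the third.

It remains to check the running time. We have $q\le m$, and $q$ can be found by trial, abandoning a power as soon as it exceeds $m$. Each derivative in Step 3 is a difference of two values of $F$. These are computed exactly from the defining products, at points whose coordinates are $0$, $1$ or $x_j/(4\lambda)$. The exponents $t_{ij}$ that occur are at most $n$, so all numbers have polynomial length. ∎

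If all column values are at most $\zeta<1$, we may divide $A$ and $b$ by $\zeta$. This replaces $B$ by $B/\zeta$ in the theorem and recovers Corollary 2.1 of [6].

## 3 An application to weighted unsplittable flow

Let $G=(V,E)$ be a directed or undirected graph with edge capacities $u_e\ge1$. Each commodity has a source, a different sink, a demand in $(0,1]$ and a weight in $[0,1]$. A *fractional routing* sends at most the demand of each commodity along paths from its source to its sink, within the capacities. Its *value* is the weighted sum of the amounts sent, and its *dilation* is the largest number of edges on one of its paths. It is an *unsplittable flow* if each commodity sends either nothing or its whole demand on one path. An optimal fractional routing, as a list of paths, can be found by linear programming and flow decomposition.

**Theorem 3.1** *In this setting let $k=\lfloor\min_eu_e\rfloor$. Given the paths of a fractional routing of value $y>0$ and dilation $d$, one can find in deterministic polynomial time an unsplittable flow of value at least*

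$$\frac1{3456}\max\left\{\frac y{|E|^{1/(k+1)}},\ \ \frac y{d^{1/k}},\ \ y\min\Big\{1,\Big(\frac y{|E|}\Big)^{1/k}\Big\}\right\}.$$

**Proof.** Form a column-restricted PIP with a row of capacity $u_e$ for each edge and a column for each path. Column $j$ has the demand $\rho_j$ of its commodity in the rows of its edges, and $c_j$ is $\rho_j$ times the weight of that commodity. Thus $m=|E|$ and $\alpha=d$. We may scale $c$ up so that $\max_jc_j=1$, because the bounds for the scaled objective imply those for the original one.

Dividing the flow on each path by its demand gives a fractional solution of value $y$. Its coordinates sum to at most 1 over each commodity. Let $x$ be its restriction to the small or to the large columns, chosen so that $c^Tx\ge y/2$, and set the other columns aside. Choose $q$ as in Step 1, with $y$ in place of $y_*$.

Let $H_j(z)$ be the sum of $z_l$ over the paths $l<j$ belonging to the same commodity as $j$. Run Step 3 with the polynomial

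$$\tilde F(z)=\sum_jc_jz_j\Big(1-H_j(z)-\sum_iG_{ij}(z)\Big).$$

Like $G_{ij}$, the polynomial $H_j$ is multilinear, has nonnegative coefficients, and involves only earlier variables. The proof of Lemma 2.2 therefore shows that the capacities are respected. It also shows that path $j$ is chosen only when $H_j(z)<1$, that is, when no earlier path of its commodity has been chosen. So the result is an unsplittable flow.

At the starting point, $H_j\le1/(4\lambda)\le1/6$. As before $D\le\min\{\alpha y,m\}\le q^ky$, so

$$c^Tz\ge\tilde F\Big(\frac x{4\lambda}\Big)\ge\frac1{4\lambda}\Big(\frac y2-\frac y6-\frac y6\Big)=\frac y{24\lambda}.$$

This is (2). Taking the better of $z$ and a single path with $c_j=1$ gives the three bounds, exactly as in Theorem 2.1. ∎

Since $k\ge1$, the value obtained is $\Omega(\max\{y/\sqrt{|E|},\ y/d,\ \min\{y,y^2/|E|\}\})$. This gives Theorems 3.2 and 3.3 of [6], with the same necessary truncation as in (1) and without logarithmic factors. Bounds of this form were obtained by Baveja and Srinivasan [3].

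## 4 Concluding remarks

The three bounds in (1) have a common source. The quantity $D/y_*$ in Lemma 2.2 is at most the average of the column sums $\sum_iA_{ij}/b_i$, weighted by the contributions of the columns to the fractional optimum. The parameters $\alpha$ and $m/y_*$ are two upper estimates of this average. The first bound in (1) arises by balancing the second estimate against the choice of a single column. We have made no attempt to optimize the constant.
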